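\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}[definition]{Assumption}
\def\proof{\noindent{\bf Proof}\ \ }
\def\qed{\hfill$\square$\medskip}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\DeclareMathOperator{\spr}{sp}

\title{On the error exponent of feedback codes over finite-state Markov channels when delay is measured by an exponential moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variable-length block codes with feedback are studied when delay is measured by $\theta^{-1}\log\E[e^{\theta T}]$, where $T$ is the transmission time. This criterion runs from the mean delay ($\theta\to0$) to the block length ($\theta=\infty$). The channels are ergodic finite-state Markov channels with finite Burnashev coefficient and state observed at both ends; intersymbol interference is allowed. A single-letter formula is shown to be the reliability function at all rates when $\theta$ is at most the cutoff rate, and on an interval of rates ending at capacity for every $\theta$. In particular, it gives the fixed-length reliability function above the critical rate. For Gilbert--Elliott channels, including the binary symmetric channel, the formula is exact for all $\theta$ and all rates. It tends to Burnashev's line as $\theta\to0$, but has zero slope at capacity for every $\theta>0$. Under corresponding restrictions on $\theta$ or on the rate, a multi-letter version is proved for a class of positive channels whose state is not observed.
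\end{abstract}

\section{Introduction}

There are two classical answers to the question of how reliable a block code with feedback can be. If the length is fixed, the error exponent of a discrete memoryless channel (DMC) obeys the sphere-packing bound \cite{Dob,Aug,Nak}, and feedback gains nothing at high rates. If only the mean length is constrained, the exponent is Burnashev's \cite{Bur} much larger
\be\label{EB}
E_B(R)=D\,(1-R/C).
\ee
Como, Y\"uksel and Tatikonda \cite{CYT} extended (\ref{EB}) to finite-state Markov channels (FSMCs) with intersymbol interference (ISI), where $C$ and $D$ become the values of two average-cost Markov decision problems.

The present paper connects the two answers. We measure the delay of a scheme with transmission time $T$ by
\be\label{delay}
\Delta_\theta:=\frac1\theta\log\E\big[e^{\theta T}\big],\qquad \Delta_\infty:=\operatorname{ess\,sup}T.
\ee
The constraint $\Delta_\theta\le d$ guarantees that $\P(T>d+t)\le e^{-\theta t}$ for every $t$. We shall show that the resulting reliability function is
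\be\label{formula}
E^*_\theta(R):=\sup\left\{\frac{E_0(\rho)-\rho R}{1-E_0(\rho)/\theta}\ :\ \rho\ge0,\ E_0(\rho)\le\gamma_\theta\right\}
\ee
at all rates if $\theta\le E_0(1)$, and at all sufficiently high rates for every $\theta$. The channel may be any FSMC considered in \cite{CYT} that has $C>0$ and $D<\infty$. For Gilbert--Elliott channels no restriction on $\theta$ or $R$ is needed. Here $E_0$ is a Gallager function, and $\gamma_\theta$ measures how fast three competing messages can be separated. Both are defined by risk-sensitive Markov decision problems.

Although (\ref{formula}) tends to (\ref{EB}) as $\theta\to0$, it is $o(C-R)$ near capacity for each $\theta>0$. Thus the nonzero slope of Burnashev's exponent at capacity survives no exponential moment of the delay, however small its order.

A criterion like (\ref{delay}) is called for because the mean says little about deadlines. Sahai \cite{Sah} pointed out that the Yamamoto--Itoh scheme \cite{YI} overruns a deadline far more often than it errs. In source coding, the exponential criterion is Campbell's \cite{Cam} and leads to R\'enyi entropy. The closest works in channel coding constrain the probability of passing a single nominal length. Nakibo\u glu and Zheng \cite{NZ} give inner and outer bounds for errors-and-erasures decoding with feedback, and Lalitha and Javidi \cite{LJ} study almost-fixed-length codes. To our knowledge, (\ref{formula}) is new for finite $\theta$ even for the binary symmetric channel (BSC).

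At $\theta=\infty$ much is known for memoryless channels. Berlekamp \cite{Ber} found the zero-rate exponent of the BSC. Zigangirov \cite{Zig} and D'yachkov \cite{Dya} designed encoders based on a tilted posterior. Recently Zong \cite{Zong} characterized the fixed-length exponent of every DMC, using a limit of games for positive channels. We claim no priority in the memoryless fixed-length case. For channels with memory, random-coding bounds were given in \cite{TM,PWG}, and we supply a matching converse above the critical rate. Converse bounds under the mean-delay criterion with unobserved state appear in \cite{AW,HAP}.

Our converse follows the straight-line argument of Shannon, Gallager and Berlekamp \cite{SGB}, which was adapted to erasures in \cite{NZ}. It also uses Augustin's idea of changing the tilting parameter from block to block \cite{Aug,Nak}, here over a finite grid as in \cite{Zong}. The duration of the first phase has to depend on the code, since $E_0$ need not be concave.

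For achievability, phases of fixed duration followed by retransmission are too costly. The encoder must move between communication and confirmation without losing exponent. We obtain this from a single potential function: a regularized maximum over a capped simplex, a device familiar in online learning (see e.g.\ \cite{WK}).

Section 2 states the problem and the main result. Section 3 proves the converse, and Section 4 constructs the scheme and completes the proof. Section 5 treats unobserved states, Section 6 solves the Gilbert--Elliott example, and Section 7 concludes. Most auxiliary results are proved in the appendices. Logarithms are natural.

\section{Statement of the problem and main result}

\subsection{Markov channels}

Let $\mc X,\mc Y,\mc S$ be finite input, output and state sets. A channel is a stochastic kernel $P(s_+,y|s,x)$, together with an arbitrary law for the initial state $S_1$. We write $z=(s_+,y)$, and $Z_t=(S_{t+1},Y_t)$ for the observation produced by the $t$-th use.

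\begin{assumption}\label{ass}
For each $s$, the support $\mc Z_s$ of $P(\cdot|s,x)$ does not depend on $x$. The graph of possible state transitions is strongly connected.
\end{assumption}

These are exactly the ergodic channels of \cite{CYT} with $D<\infty$. The transition probabilities of the state may depend on the input. Let $\lambda$ be the smallest nonzero entry of $P$, and put $\kappa:=\lambda^{-|\mc S|}$. Sums over observations always range over the support.

For a stationary policy $\pi:\mc S\to\mc P(\mc X)$, let $\mu_\pi$ be the invariant law of the state. The constants in (\ref{EB}) are
$$C=\max_\pi\sum_s\mu_\pi(s)I(X;Z|S=s),\qquad
D=\max_{f_1,f_2}\sum_s\mu_{f_1}(s)D\big(P(\cdot|s,f_1(s))\,\|\,P(\cdot|s,f_2(s))\big),$$
where $f_i:\mc S\to\mc X$. We assume $C>0$.

\subsection{Two risk-sensitive decision problems}

Write $\spr A$ for the spectral radius of $A$. For $\rho\ge0$ put $\sigma:=1/(1+\rho)$ and
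$$g_{\rho,\pi}(z|s):=\Big(\sum_x\pi(x|s)P(z|s,x)^\sigma\Big)^{1+\rho},\qquad
A_{\rho,\pi}(s,s_+):=\sum_y g_{\rho,\pi}(s_+,y|s).$$
The \emph{Gallager function} of the channel is
\be\label{E0}
E_0(\rho):=\max_\pi\,\{-\log\spr A_{\rho,\pi}\}.
\ee
Since $g_{\rho,\pi}$ is a power mean of order $\sigma$, the function $E_0$ is continuous and nondecreasing, with $E_0(0)=0$ and $E_0\le\log(1/\lambda)$. We call $E_0(1)$ the cutoff rate. Let
$$E_{sp}(r):=\sup_{\rho\ge0}\,[E_0(\rho)-\rho r].$$
The critical rate $R_{cr}$ is the least nonnegative number such that this supremum is attained in $[0,1]$ for all $r>R_{cr}$.

Next, let $\alpha=(\alpha_1,\alpha_2,\alpha_3)$ be a probability vector, and put $\|\alpha\|:=\max_i\alpha_i$. For a triple $f$ of maps $f_i:\mc S\to\mc X$, define
\be\label{B}
A_{\alpha,f}(s,s_+):=\sum_y\prod_{i=1}^3P(s_+,y|s,f_i(s))^{\alpha_i},\qquad
B(\alpha):=\max_f\,\{-\log\spr A_{\alpha,f}\}.
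\ee
The function $B$ is continuous and $B(1,0,0)=0$. For $\theta\in(0,\infty]$ set
\be\label{gamma}
B_*:=\min_{\|\alpha\|\le1/2}B(\alpha),\qquad
\bar\gamma_\theta:=\min_\alpha\max\{B(\alpha),\theta\|\alpha\|\},\qquad
\gamma_\theta:=\min\{B_*,\bar\gamma_\theta\}.
\ee
In particular $\gamma_\infty=B_*$. With the convention $1/\infty=0$, this completes the definition of (\ref{formula}).

The next lemma is the optimality equation of risk-sensitive control \cite{HM} in the form we need.

\begin{lemma}\label{perron}
Let $A$ be an optimal matrix in (\ref{E0}) or (\ref{B}), with Perron root $e^{-\Lambda}$ and positive right eigenvector $v$. Then every matrix $A'$ in the same family satisfies $A'v\ge e^{-\Lambda}v$. Moreover $\max v/\min v\le\kappa$, and every row sum of $A^N$ lies in $[\kappa^{-1}e^{-N\Lambda},\kappa e^{-N\Lambda}]$.
\end{lemma}
\proof See Appendix A.\qed

\begin{lemma}\label{basic}
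We have $B_*\ge E_0(1)$ and $\gamma_\theta<\theta$. If $\theta\le2B_*$, then $\gamma_\theta=\bar\gamma_\theta$.
\end{lemma}
\proof See Appendix A.\qed

\subsection{Coding schemes and main result}

The message $W$ is uniform on a set $\mc W$ of size $M$ and is independent of $S_1$. A \emph{scheme} consists of
\begin{itemize}
\item an encoder $X_t=\phi_t(W,S_1,Z^{t-1})$, defined for all $t\ge1$;
\item a stopping time $T$ for the filtration $\mc G_t$ generated by $(S_1,Z^t)$;
\item a $\mc G_T$-measurable decision $\Psi$.
\end{itemize}
Its error probability is $p_e:=\P(\Psi\ne W)$. In \cite{CYT} the decoder learns $S_{t+1}$ one step later. This changes $T$ by at most one and does not affect exponents.

\begin{definition}
A pair $(R,E)$ is \emph{$\theta$-achievable} if there are numbers $d_k\to\infty$ and schemes with $\Delta_\theta\le d_k$ such that
$$\liminf_k\frac{\log M_k}{d_k}\ge R,\qquad\liminf_k\frac{-\log p_{e,k}}{d_k}\ge E.$$
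The \emph{reliability function} $E_\theta(R)$ is the supremum of such $E$.
\end{definition}

By a \emph{Gilbert--Elliott channel} we mean a channel, with any finite number of states, whose state is an irreducible Markov chain unaffected by inputs and noise, and which acts in state $s$ as a BSC with crossover probability $p_s\in(0,1/2]$.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, and let $\theta\in(0,\infty]$ and $R>0$. Then $E_\theta(R)=E^*_\theta(R)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\theta\le E_0(1)$;
\item[(b)] $R>R_{cr}\,\big(1+E^*_\theta(R)/\theta\big)$;
\item[(c)] $|\mc X|=2$ and $\theta\le2B_*$;
\item[(d)] the channel is a Gilbert--Elliott channel.
\end{enumerate}
\end{theorem}

For $\theta=\infty$, case (b) says that the fixed-length reliability function with feedback equals $E_{sp}(R)$ for all $R>R_{cr}$. The following proposition shows that (b) always covers an interval of rates ending at capacity, and relates (\ref{formula}) to (\ref{EB}).

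\begin{proposition}\label{shape}
We have $R_{cr}\le E_0(1)<C$. For each $\theta\in(0,\infty]$, $E^*_\theta(R)=o(C-R)$ as $R\uparrow C$. For each $R\in(0,C)$, $E^*_\theta(R)\to D(1-R/C)$ as $\theta\downarrow0$.
\end{proposition}
\proof See Appendix A.\qed

\section{An upper bound on the achievable error exponent}

It is convenient to merge error and delay into one cost. For a horizon $n\ge0$, the \emph{loss} and the \emph{risk} of a scheme are
$$L_n:=\begin{cases}1&\text{if }\Psi\ne W\text{ or }T\ge n,\\ e^{-\theta(n-T)}&\text{otherwise,}\end{cases}
\qquad J_n:=\E[L_n].$$
We shall bound the exponent of $J_n$ in terms of
$$G_\gamma(r):=\sup_{\rho\ge0}\,\big[\min\{E_0(\rho),\gamma\}-\rho r\big].$$
This function is finite and convex, hence continuous, on $r>0$.

Section 3.1 shows that at some time $t$ at least three messages are still in competition, with a controlled probability. Section 3.2 bounds what can be done with them in the remaining time. We condition on the initial state throughout, and all constants are independent of it. The probability of the observations $z^t$ given message $w$ is denoted by $P_w(z^t)$.

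\subsection{A sphere-packing bound with a free horizon}

\begin{lemma}\label{tilt}
For each $\rho\ge0$ there are stochastic kernels $V_\rho(z|s,x)$ and $Q_\rho(z|s)$ with support $\mc Z_s$ such that $V_0=P$ and
\be\label{tiltineq}
\log\frac{V_\rho(z|s,x)}{P(z|s,x)}+\rho\log\frac{V_\rho(z|s,x)}{Q_\rho(z|s)}\le E_0(\rho)+\log\frac{v(s_+)}{v(s)}
\ee
for all $s$, $x$ and $z=(s_+,y)\in\mc Z_s$. Here $v$ is the eigenvector of Lemma \ref{perron} for $E_0(\rho)$.
\end{lemma}
\proof See Appendix B.\qed

For each $z^t$, order the likelihoods as $P_{(1)}\ge P_{(2)}\ge\cdots$, and put
$$p_{\rm list}(t):=\frac1M\sum_{z^t}\sum_{j\ge3}P_{(j)}(z^t).$$
This is the error probability of the best list of size two at time $t$.

\begin{lemma}\label{list}
Let $\gamma,\eta>0$ and $0<r<r'$. For all sufficiently large $n$, and every encoder with $M\ge e^{nr'}$, there is a time $t\le n$ such that
$$p_{\rm list}(t)\ge\exp\big(-nG_\gamma(r)-n\eta+\gamma(n-t)\big).$$
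\end{lemma}
\proof See Appendix B.\qed

\subsection{A lower bound on the risk with three messages}

\begin{definition}
A number $\gamma\in(0,\infty)$ is a \emph{barrier} for $\theta$ if, for every $\eta>0$, there is $c\in(0,1]$ such that
$$\sum_{w=1}^3\E[L_m|W=w]\ge c\,e^{-(\gamma+\eta)m}$$
for all $m\ge0$, all initial states and all schemes with three messages.
\end{definition}

\begin{lemma}\label{barrier}
The number $\log(1/\lambda)$ is a barrier for every $\theta\in(0,\infty]$. The number $\bar\gamma_\theta$ is a barrier for every finite $\theta$.
\end{lemma}
\proof See Appendix B.\qed

Note that $G_\gamma=E_{sp}$ when $\gamma=\log(1/\lambda)$.

\subsection{A straight-line bound for Markov channels}

\begin{theorem}\label{converse}
Let $\gamma$ be a barrier for $\theta$, and let $r>0$. Every sequence of schemes with horizons $n\to\infty$ and $\liminf n^{-1}\log M\ge r$ satisfies
$$\limsup-\frac1n\log J_n\le G_\gamma(r).$$
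\end{theorem}

\proof Fix $\eta>0$ and $r_1\in(0,r)$, and take $t$ from Lemma \ref{list} applied at rate $r_1$. For each $z^t$, split the ordered messages into consecutive triples, discarding any remainder.

Within each triple, the conditional risks $\E[L_n|W=w,z^t]$ add up to at least $ce^{-(\gamma+\eta)(n-t)}$. Indeed, if the scheme has already stopped, two of them equal one. If it has not, its continuation is a three-message scheme with horizon $n-t$; replacing a decision outside the triple by one inside can only lower the loss.

All likelihoods in the $k$-th triple are at least $P_{(3k)}$, and $3\sum_kP_{(3k)}\ge\sum_{j\ge3}P_{(j)}$. Therefore
$$J_n\ge\frac c3\,e^{-(\gamma+\eta)(n-t)}p_{\rm list}(t)\ge\frac c3\,e^{-nG_\gamma(r_1)-2n\eta}.$$
Let $\eta\downarrow0$ and $r_1\uparrow r$.\qed

\section{An asymptotically optimal scheme}

The encoder constructed here makes a fractional moment of the a posteriori error probability decay at a steady rate. The decoder stops when this probability falls below a threshold that is relaxed as time passes.

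\subsection{A potential function}

Fix $\rho\ge0$, $a\in(0,1/2]$ and a block length $N$. Put
$$\delta:=\frac{\lambda^{2N}}{2(1+\rho)^2},\qquad K:=\frac{(N\log\lambda)^2}{\delta}.$$
For $M\ge2$ and $\ell\in\mathbb R^{\mc W}$ define
\be\label{psi}
\psi(\ell):=\max\Big\{\sum_wq_w\ell_w+(1+\rho)H(q)-K\sum_wq_w^2\ :\ q\in\mc P(\mc W),\ \max_wq_w\le1-a\Big\},
\ee
where $H$ is entropy. The vector $\ell$ will hold the log-likelihoods of the messages.

With the entropy term alone, the maximizer would be the tilted posterior. The cap $1-a$ keeps weight on the rivals of a dominant message, which leads to confirmation. The quadratic term makes large weights move slowly. It changes $\psi$ by at most $K$, which does not depend on $M$.

\begin{lemma}\label{psibounds}
We have $\psi(0)\le(1+\rho)\log M$. Moreover, if $\eps:=1-\max_we^{\ell_w}/\sum_we^{\ell_w}$, then
$$e^{\psi(\ell)}\ge e^{-K}\eps^a\sum_we^{\ell_w}.$$
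\end{lemma}
\proof See Appendix C.\qed

\begin{lemma}\label{drift}
Suppose that $\rho\le1$ or $|\mc X|=2$. Let $\Gamma\le E_0(\rho)$ be such that $\Gamma\le B(\alpha)$ whenever $\|\alpha\|\le1-a$. Then, for every $M\ge2$, every $\ell$ and every initial state, there is an encoder of length $N$ with
$$\sum_{z^N}\exp\psi\big(\ell+\xi(z^N)\big)\le3\kappa\,e^{-N\Gamma}e^{\psi(\ell)},\qquad\xi_w(z^N):=\log P_w(z^N).$$
\end{lemma}
\proof See Appendix C.\qed

\subsection{The encoder and the stopping rule}

\begin{theorem}\label{achieve}
Suppose that $\rho\le1$ or $|\mc X|=2$, and let $0<\gamma<\min\{E_0(\rho),\gamma_\theta\}$. For all sufficiently large $n$ and all $M\ge2$, there is a scheme with $T\le n$ and
$$J_n\le M^\rho e^{-n\gamma}.$$
\end{theorem}

\proof Put $\Gamma:=\min\{E_0(\rho),\gamma_\theta\}$, choose $\gamma'\in(\gamma,\Gamma)$, and set
$$a:=1-\max\{\gamma'/\theta,\,1/2\}.$$
Then $a\in(0,1/2]$ and $(1-a)\theta\ge\gamma'$. If $\|\alpha\|\le1-a$, then either $\|\alpha\|\le1/2$ or $\theta\|\alpha\|\le\gamma'<\bar\gamma_\theta$. In both cases (\ref{gamma}) gives $B(\alpha)\ge\gamma_\theta\ge\Gamma$.

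Choose $N$ with $3\kappa e^{-N\Gamma}\le e^{-N\gamma'}$. In each block of length $N$, use the encoder of Lemma \ref{drift} for the current state and the current log-likelihoods $\ell(z^t)$. By induction, at every multiple $t$ of $N$,
$$\sum_{z^t}e^{\psi(\ell(z^t))}\le M^{1+\rho}e^{-t\gamma'}.$$
Let $\eps_t:=1-\max_w\P(W=w|\mc G_t)$. Lemma \ref{psibounds} now yields
\be\label{moment}
\E[\eps_t^a]\le e^KM^\rho e^{-t\gamma'}.
\ee

Let $n'$ be the largest multiple of $N$ smaller than $n$. The decision will be a most likely message. If $\theta=\infty$, take $T=n'$. Then $J_n=\E[\eps_{n'}]\le\E[\eps_{n'}^a]$, and the claim follows.

If $\theta<\infty$, let $T$ be the first $t\in\{N,2N,\ldots,n'\}$ such that
$$\eps_t\le e^{-\theta(n-t)},$$
and let $T=n'$ if there is none. The conditional expectation of the loss at time $T$ is at most $(1+e^{\theta N})e^{-\theta(n-T)}$.

For large $n$, the event $T=t$ implies $\eps_{t-N}>e^{-\theta(n-t+N)}$; for $t=N$ this holds because $\eps_0\ge1/2$. Markov's inequality and (\ref{moment}) give, with $c$ independent of $n$ and $M$,
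$$J_n\le c\,M^\rho\sum_{t\le n'}e^{-t\gamma'-(1-a)\theta(n-t)}\le c\,n\,M^\rho e^{-n\gamma'}.$$
Since $\gamma'>\gamma$, the theorem is proved.\qed

\subsection{Proof of Theorem \ref{main}}

\noindent{\bf Upper bound.} Let $(R,E)$ be $\theta$-achievable with $E>0$. Put $h:=1+E/\theta$ and $n:=\lfloor hd_k\rfloor+1$. For finite $\theta$,
$$J_n\le p_e+\E[e^{\theta(T-n)}]\le p_e+e^{-Ed_k},$$
while $J_n=p_e$ for $\theta=\infty$. By Theorem \ref{converse}, every barrier $\gamma$ satisfies
\be\label{star}
E\le h\,G_\gamma(R/h)=\sup_{\rho\ge0}\big[h\min\{E_0(\rho),\gamma\}-\rho R\big].
\ee
Suppose $\gamma_\theta$ is a barrier. By continuity of $E_0$, the supremum for $\gamma=\gamma_\theta$ may be restricted to those $\rho$ with $E_0(\rho)\le\gamma_\theta$. For such $\rho$, and $E>E^*_\theta(R)$,
\be\label{gap}
hE_0(\rho)-\rho R-E=E_0(\rho)-\rho R-E\Big(1-\frac{E_0(\rho)}\theta\Big)\le-\big(E-E^*_\theta(R)\big)\Big(1-\frac{\gamma_\theta}\theta\Big).
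\ee
This contradicts (\ref{star}). Hence $E_\theta\le E^*_\theta$ whenever $\gamma_\theta$ is a barrier.

\medskip\noindent{\bf Lower bound.} Let $\rho R<E_0(\rho)\le\gamma_\theta$, with $\rho\le1$ or $|\mc X|=2$. For $\gamma\in(\rho R,E_0(\rho))$ put
$$E:=\frac{\gamma-\rho R}{1-\gamma/\theta},\qquad h:=1+\frac E\theta,$$
so that $h\gamma-\rho R=E$. Theorem \ref{achieve} with $M=\lceil e^{nR/h}\rceil$ gives $p_e\le J_n\le2^\rho e^{-nE/h}$.

For finite $\theta$ we have $\E[e^{\theta(T-n)}]\le J_n$, because $T\le n$. Therefore
$$\Delta_\theta\le n-\frac{nE}{h\theta}+O(1)=\frac nh+O(1),$$
and this is also true for $\theta=\infty$. So $(R,E)$ is $\theta$-achievable. Letting $\gamma\uparrow E_0(\rho)$, we find that $E_\theta(R)$ is at least the supremum in (\ref{formula}) restricted to $\rho\le1$. If $|\mc X|=2$, it is at least $E^*_\theta(R)$.

\medskip\noindent{\bf The four cases.} If $\gamma_\theta<E_0(1)$, then $\gamma_\theta<B_*$, so $\gamma_\theta=\bar\gamma_\theta$ is a barrier. Also every $\rho$ in (\ref{formula}) is then smaller than one, and the two bounds agree at all rates. Since $\gamma_\theta<\theta$, this proves (a).

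For (b) we may therefore assume $\gamma_\theta\ge E_0(1)$. Let $E_1$ be the maximum of the ratio in (\ref{formula}) over $\rho\in[0,1]$. Then $E_1\le E_\theta(R)$ and $E_1\le E^*_\theta(R)$. If $E$ is slightly larger than $E_1$ and $h=1+E/\theta$, then $R/h>R_{cr}$. Computing as in (\ref{gap}),
$$\sup_{\rho\ge0}\,[hE_0(\rho)-\rho R]=\max_{0\le\rho\le1}[hE_0(\rho)-\rho R]<E.$$
By (\ref{star}) with $\gamma=\log(1/\lambda)$, the pair $(R,E)$ is not achievable. The same inequality shows that every ratio in (\ref{formula}) is smaller than $E$. Hence $E_\theta(R)=E_1=E^*_\theta(R)$.

In cases (c) and (d) the input is binary, so it suffices that $\gamma_\theta$ be a barrier. For $\theta\le2B_*$ this follows from Lemmas \ref{basic} and \ref{barrier}. For Gilbert--Elliott channels it follows from Lemma \ref{barrier} and Lemma \ref{GE} below.\qed

\section{Channels whose state is not observed}

The risk is a nonnegative linear function of the path probabilities. Its exponent therefore changes little if these are perturbed by a bounded factor per long block. This lets us remove the knowledge of the state.

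Let $p(y^n|x^n)>0$ describe a causal channel with finite alphabets, and suppose that for some $b\ge1$
\be\label{quasi}
\frac1b\le\frac{p(y^{n+m}|x^{n+m})}{p(y^n|x^n)\,p(y_{n+1}^{n+m}|x_{n+1}^{n+m})}\le b
\ee
for all $n,m$ and all sequences. The last factor refers to a fresh start of the channel. Encoder and decoder now observe only the outputs.

Condition (\ref{quasi}) holds with $b=1/\lambda$ for an FSMC all of whose entries are at least $\lambda>0$. It holds with $b=\lambda^{-k}$ when the law of $Y_t$ depends only on $X_{t-k},\ldots,X_t$ and has entries at least $\lambda>0$.

Let $P^{(N)}$ be the DMC whose inputs are the feedback strategies $f=(f_t:\mc Y^{t-1}\to\mc X)_{t\le N}$, with
$$P^{(N)}(y^N|f):=p\big(y^N\,|\,f_1,f_2(y_1),\ldots,f_N(y^{N-1})\big).$$
Let $E_0^{(N)}$ and $B^{(N)}$ be its functions (\ref{E0}) and (\ref{B}).

\begin{theorem}\label{hidden}
Under (\ref{quasi}), the limits $E_0:=\lim E_0^{(N)}/N$ and $B:=\lim B^{(N)}/N$ exist, and the $N$-th terms are uniformly within $(\log b)/N$ of them. Define $\gamma_\theta$, $R_{cr}$ and $E^*_\theta$ from these limits. Then $E_\theta(R)=E^*_\theta(R)$ in cases (a) and (b) of Theorem \ref{main}.
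\end{theorem}

\proof An input of $P^{(N+N')}$ consists of a strategy $f$ of length $N$ and, for each $y\in\mc Y^N$, a strategy $f'_y$ of length $N'$. By (\ref{quasi}), the transition probabilities are within a factor $b$ of $P^{(N)}(y|f)P^{(N')}(y'|f'_y)$.

For this product and any input law $u$, the sum in (\ref{E0}) equals
$$\sum_y\Big(\sum_fu(f)P^{(N)}(y|f)^\sigma\Big)^{1+\rho}\sum_{y'}\Big(\sum_{f'}u_y(f')P^{(N')}(y'|f')^\sigma\Big)^{1+\rho},$$
where $u_y$ is the law of $f'_y$ after tilting $u$ by $P^{(N)}(y|f)^\sigma$. Its minimum is the product of the two separate minima. Summing first over $y'$ gives the same conclusion for (\ref{B}). Thus $E_0^{(N)}$ and $B^{(N)}$ are additive in $N$ up to $\log b$, and the first claim follows from Fekete's lemma. Boundedness, continuity, monotonicity of $E_0$ and the conclusions of Lemma \ref{basic} carry over to the limits.

A scheme that stops at multiples of $N$ is also a scheme for $P^{(N)}$, and conversely. Its risk with parameter $\theta$ and horizon $mN$ is within a factor $b^m$ of its risk on $P^{(N)}$ with parameter $N\theta$ and horizon $m$.

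For the converse, round $T$ up to a multiple of $N$ and take $m=\lceil n/N\rceil+1$. This does not increase the loss. For achievability, take $m=\lfloor n/N\rfloor$. Apply Theorems \ref{converse} and \ref{achieve} to $P^{(N)}$, and let $N\to\infty$. The quantities $\bar\gamma_\theta$, $\gamma_\theta$ and $G_\gamma$ are continuous under uniform convergence of $E_0$, $B$ and $\gamma$.

Hence Theorem \ref{converse} holds for $p$ with the bounds $E_{sp}$ and $G_{\bar\gamma_\theta}$, and Theorem \ref{achieve} holds for $p$ with $\rho\le1$. The proof of cases (a) and (b) used nothing else.\qed

\section{An example}

Consider a Gilbert--Elliott channel with state transition matrix $P_S$, and write $\bar p_s=1-p_s$. Uniform inputs are optimal in (\ref{E0}) by symmetry and convexity, so
$$E_0(\rho)=\rho\log2-\log\spr\Big(\operatorname{diag}\big((p_s^\sigma+\bar p_s^{\,\sigma})^{1+\rho}\big)P_S\Big).$$
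Put
$$\zeta_s(\beta):=p_s^\beta\bar p_s^{\,1-\beta}+p_s^{1-\beta}\bar p_s^{\,\beta},\qquad
\varphi(\beta):=-\log\spr\big(\operatorname{diag}(\zeta_s(\beta))P_S\big).$$
Each $\zeta_s$ is convex and symmetric about $1/2$. In (\ref{B}) it is therefore best to oppose the heaviest hypothesis to the other two. This gives $B(\alpha)=\varphi(\|\alpha\|)$ and $B_*=\varphi(1/3)$.

Consequently $\gamma_\theta=\varphi(1/3)$ for $\theta\ge\frac32\varphi(1/3)$. For smaller $\theta$ we have $\gamma_\theta=\varphi(\beta_\theta)$, where $\beta_\theta\in(0,1/3)$ solves
$$\varphi(\beta)=(1-\beta)\theta.$$
The following weighted form of Berlekamp's three-message argument \cite{Ber} completes the proof of Theorem \ref{main}(d).

\begin{lemma}\label{GE}
For a Gilbert--Elliott channel, $B_*$ is a barrier for every $\theta\in(0,\infty]$.
\end{lemma}

\proof Condition on the whole state sequence. The channel becomes a sequence of BSCs with crossover probabilities $p_1,\ldots,p_m$. Write $\zeta_t:=\zeta_{S_t}(1/3)$ and
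$$u_t:=p_t^{1/3}\bar p_t^{\,2/3}/\zeta_t,\qquad\omega_t:=(2u_t-1)\log(\bar p_t/p_t)\ge0,\qquad\Omega:=\sum_{t\le m}\omega_t.$$
Define an output law $Q$ as follows. At time $t$ a favoured bit is chosen as a function of the past outputs, and $Y_t$ equals it with probability $u_t$. Let $d_w$ be the running sum of $\omega_t$ over the times at which message $w$ does not send the favoured bit.

Under $Q$, the increment of $\log(Q/P_w)$ at time $t$ has conditional mean $-\log\zeta_t-\omega_t/3$ if $w$ sends the favoured bit. Otherwise it has conditional mean $-\log\zeta_t+2\omega_t/3$. These means add up to
$$-\sum_t\log\zeta_t+d_w-\Omega/3.$$

Favour the majority of the three inputs until two of the $d_w$ have reached $\Omega/3$. Up to that time at most one $d_w$ grows at each step. From then on, favour the input of the message that was second to reach $\Omega/3$. That message ends with $d_w\le\Omega/3+\max_t\omega_t$. The message that had not reached $\Omega/3$ ends with $d_w\le\Omega-2\Omega/3$. If the switch never occurs, or if $\Omega=0$, two messages end with $d_w\le\Omega/3$.

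The centred increments are bounded martingale differences. By Chebyshev's inequality there is a constant $c$, and a set of output sequences of $Q$-probability at least $1/2$, on each of which two messages satisfy
$$P_w\ge Q\,e^{-c\sqrt m}\prod_t\zeta_t.$$
At least one of these two has loss one. So the three conditional risks add up to at least $\frac12e^{-c\sqrt m}\prod_t\zeta_t$. Finally, $\E[\prod_t\zeta_t]\ge\kappa^{-1}e^{-m\varphi(1/3)}$ by Lemma \ref{perron}.\qed

For a BSC, $E_0$ is concave and increases strictly to $\varphi(1/2)$. Let $\rho_\theta$ solve $E_0(\rho)=\gamma_\theta$. Differentiating the ratio in (\ref{formula}) shows that
$$E_\theta(R)=D_\theta\Big(1-\frac R{C_\theta}\Big),\qquad D_\theta:=\frac{\gamma_\theta}{1-\gamma_\theta/\theta},\qquad C_\theta:=\frac{E_0(\rho_\theta)}{\rho_\theta},$$
for all $R\le R_\theta:=r_\theta/(1-E_{sp}(r_\theta)/\theta)$, where $r_\theta:=E_0'(\rho_\theta)$. Above $R_\theta$, the graph of $E_\theta$ is the curve
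$$(R,E)=\frac{\big(r,\,E_{sp}(r)\big)}{1-E_{sp}(r)/\theta},\qquad r_\theta\le r\le C.$$
So a straight line of Burnashev's form joins a projective image of the sphere-packing curve.

The intercept $C_\theta$ is the R\'enyi capacity of order $1/(1+\rho_\theta)$. For $\theta<\frac32\varphi(1/3)$, the coefficient $D_\theta=\varphi(\beta_\theta)/\beta_\theta$ is the R\'enyi divergence of order $1-\beta_\theta$ between the two rows of the channel. For instance, $p=0.1$ and $\theta=0.09$ give $D_\theta\approx1.71$, $C_\theta\approx0.316$ and $R_\theta\approx0.313$, whereas $D\approx1.76$ and $C\approx0.368$.

\section{Conclusions}

Within the ranges of Theorem \ref{main}, one formula describes both variable-length and fixed-length feedback coding over Markov channels. The two average-cost problems behind Burnashev's exponent are replaced by two risk-sensitive problems, coupled through the constraint $E_0(\rho)\le\gamma_\theta$.

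Two cases are not settled here. For a general channel with large $\theta$ and low rate, Section 4.3 gives upper and lower bounds that need not agree. This region contains the low-rate fixed-length problem, whose known solution is intricate even without memory \cite{Zong}. Channels with $D=\infty$ are excluded by Assumption \ref{ass}.

\appendix

\section{Proofs for Section 2}

\noindent{\bf Proof of Lemma \ref{perron}.} All matrices in either family have row sums at most one. Their entries are at least $\lambda$ on the edges of the state graph and vanish elsewhere, so they are irreducible. Their rows can be chosen independently.

Suppose $(A'v)(s)<e^{-\Lambda}v(s)$ for some $s$. Replace row $s$ of $A$ by that of $A'$. The new matrix $A''$ satisfies $A''v\le e^{-\Lambda}v$, with strict inequality at $s$. Multiplying by its positive left eigenvector gives $\spr A''<e^{-\Lambda}$, contrary to optimality.

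Along each edge, $v(s)\ge e^{-\Lambda}v(s)\ge\lambda v(s_+)$. Hence $\max v/\min v\le\kappa$. The bounds on row sums follow from $A^Nv=e^{-N\Lambda}v$.\qed

\noindent{\bf Proof of Lemma \ref{basic}.} Let $\pi$ and $v$ be optimal for $E_0(1)$, and let $\|\alpha\|\le1/2$. In state $s$, draw $x_1,x_2,x_3$ independently from $\pi(\cdot|s)$. Jensen's inequality gives
$$\E\prod_iP(z|s,x_i)^{\alpha_i}\le g_{1,\pi}(z|s).$$
Choosing a good triple in each state, we obtain $f$ with $A_{\alpha,f}v\le e^{-E_0(1)}v$. Thus $B(\alpha)\ge E_0(1)$.

For finite $\theta$, taking $\alpha=(1-\beta,\beta,0)$ with small $\beta>0$ shows that $\bar\gamma_\theta<\theta$. For $\theta=\infty$, $\gamma_\theta=B_*$ is finite. If $\theta\le2B_*$, a vector attaining $B_*$ shows that $\bar\gamma_\theta\le B_*$.\qed

\noindent{\bf Proof of Proposition \ref{shape}.} Fix $\pi$ and put $e(\rho):=-\log\spr A_{\rho,\pi}$. The nonzero entries of $A_{\rho,\pi}$ are log-convex in $\rho$, by H\"older's inequality. A matrix with log-convex entries has a log-convex spectral radius \cite{Kin}, so $e$ is concave. It is also analytic and bounded on $[0,\infty)$, with $e(0)=0$.

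Differentiating the Perron root at the stochastic matrix $A_{0,\pi}$ gives
$$e'(0)=\sum_s\mu_\pi(s)I(X;Z|S=s).$$
Hence $E_0(\rho)/\rho$ is nonincreasing and tends to $C$ as $\rho\downarrow0$. It is strictly below $C$ for $\rho>0$. Otherwise some $e$ would have slope $C$ on an interval, hence everywhere, and would be unbounded.

It follows that $R_{cr}\le E_0(1)<C$. Also, for any $\rho_0>0$, we have $E_{sp}(R)\le\rho_0(C-R)$ once $E_0(\rho_0)/\rho_0\le R\le C$. Since $E^*_\theta(R)\le E_{sp}(R)/(1-\gamma_\theta/\theta)$, the second claim follows.

Finally let $\theta\downarrow0$, so that $\gamma_\theta=\bar\gamma_\theta$. The same differentiation gives $B(1-\beta,\beta,0)=D\beta+o(\beta)$. As $C>0$, we have $B(\alpha)>0$ whenever $\|\alpha\|<1$. A vector attaining $\bar\gamma_\theta$ has $B(\alpha)<\theta$, so $\|\alpha\|=1-\beta$ with $\beta\to0$. Merging its two smaller entries cannot increase $B$. Therefore
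$$1-\gamma_\theta/\theta\le\beta\le(1+o(1))\,\theta/D.$$
Testing $\beta=(1-\eta)\theta/D$ gives the matching lower bound, so $\gamma_\theta/(1-\gamma_\theta/\theta)\to D$.

The admissible $\rho$ in (\ref{formula}) tend to zero uniformly, and $E_0(\rho)$ ranges over $[0,\gamma_\theta]$. The ratio equals
$$\frac{E_0(\rho)}{1-E_0(\rho)/\theta}\,\Big(1-\frac RC+o(1)\Big),$$
which proves the last claim.\qed

\section{Proofs for Section 3}

\noindent{\bf Proof of Lemma \ref{tilt}.} Let $\pi$ be optimal for $E_0(\rho)$ and write $g=g_{\rho,\pi}$. Then
$$Q_\rho(z|s):=e^{E_0(\rho)}g(z|s)\,v(s_+)/v(s)$$
is a stochastic kernel. By Lemma \ref{perron}, $\pi(\cdot|s)$ minimizes $u\mapsto\sum_zv(s_+)\big(\sum_xu(x)P(z|s,x)^\sigma\big)^{1+\rho}$. The derivative towards the point mass at $x$ is nonnegative, which means that
$$\sum_zv(s_+)P(z|s,x)^\sigma g(z|s)^{1-\sigma}\ge e^{-E_0(\rho)}v(s).$$
Let $V_\rho(z|s,x)$ be proportional to the summand on the left. Then
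$$V_\rho\le\big(e^{E_0(\rho)}v(s_+)/v(s)\big)^\sigma P^\sigma Q_\rho^{1-\sigma}.$$
Taking logarithms and multiplying by $1+\rho$ gives (\ref{tiltineq}). At $\rho=0$ the vector $v$ is constant, so $V_0=P$.\qed

\noindent{\bf Proof of Lemma \ref{list}.} Put $G:=G_\gamma(r)\ge0$ and $\bar\rho:=\max\{\rho\le\gamma/r:E_0(\rho)\le\gamma\}$. Either $\bar\rho r=\gamma$ or $E_0(\bar\rho)=\gamma$. Hence
\be\label{rhobar}
G+\bar\rho r\ge\gamma,\qquad E_0(\rho)\le G+\rho r\quad(0\le\rho\le\bar\rho).
\ee
Take a grid $0=\rho_0<\cdots<\rho_k=\bar\rho$ of mesh at most $\eta/r$. Choose a block length $N$ with
$$\log\kappa\le N\eta,\qquad\log(k+1)\le N\min\{\eta,(r'-r)/2\}.$$

\emph{An auxiliary experiment.} Draw $W$ uniformly and run the encoder. At the start of each block choose an index $j$, by a rule given below, and use $V_{\rho_j}$ in place of $P$ during that block. Let $c_t$ and $i_t$ be the sums, up to time $t$, of $\log(V_{\rho_j}/P)$ and $\log(V_{\rho_j}/Q_{\rho_j})$ respectively.

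Given the message and the past, let $c(j)$ and $i(j)$ be the mean increments over the next block when $j$ is chosen. They are sums of divergences, so they are nonnegative, and $c(0)=0$. Summing (\ref{tiltineq}) over the block and using (\ref{rhobar}),
\be\label{block}
c(j)+\rho_ji(j)\le N(G+\rho_jr+\eta).
\ee
The rule is as follows.
\begin{itemize}
\item If $i(0)\le Nr$, choose $0$.
\item Otherwise, if $i(k)\ge Nr$, choose $k$.
\item Otherwise there is $j$ with $i(j)\ge Nr\ge i(j+1)$. Randomize between $j$ and $j+1$ so that the mean increment of $i_t$ is $Nr$.
\end{itemize}
In the third case, (\ref{block}) gives $c(j')+\rho_ji(j')\le N(G+\rho_jr+2\eta)$ for both $j'=j$ and $j'=j+1$. So in all three cases the mean increments $\bar c,\bar\imath$ satisfy
$$\bar c+\bar\rho\,(\bar\imath-Nr)^+\le N(G+2\eta).$$
Along block boundaries, the two processes
$$c_t-t(G+2\eta),\qquad c_t+\bar\rho(i_t-tr)-t(G+2\eta)$$
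are therefore supermartingales. Their increments are bounded independently of $n$ and of the encoder. By the Hoeffding--Azuma inequality and a union bound, for large $n$ both remain below $n\eta$ up to time $n$ with probability at least $1/2$.

\emph{Choice of the time.} Let $\tau$ be the first block boundary $t$ such that $t+N>n$ or $i_{t+N}>nr$. Then $i_\tau\le nr$. Consider the event just described. If $\tau>n-N$, the first process gives $c_\tau\le n(G+3\eta)$. Otherwise $i_\tau\ge nr-O(1)$, and the second gives
$$c_\tau\le n(G+3\eta)-(G+\bar\rho r)(n-\tau)+O(1).$$
By (\ref{rhobar}), in both cases $c_\tau\le n(G+4\eta)-\gamma(n-\tau)$ for large $n$. Hence, for some deterministic block boundary $t\le n$, the event
$$\mc A:=\{i_t\le nr,\ \ c_t\le n(G+4\eta)-\gamma(n-t)\}$$
has probability at least $1/(2n+2)$.

\emph{Change of measure.} The event $\mc A$ is a set of triples $(w,\mathbf j,z^t)$, where $\mathbf j$ is one of at most $(k+1)^{n/N}$ index sequences. Let $Q_{\mathbf j}$ be the law of $z^t$ generated by the kernels $Q_{\rho_j}$; it does not depend on $w$. Bounding the probabilities of the index choices by one, the probability of a triple is at most
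$$M^{-1}e^{i_t}Q_{\mathbf j}(z^t)=M^{-1}e^{c_t}P_w(z^t).$$
By the first expression, the triples of $\mc A$ in which $w$ is one of the two most likely messages have total probability at most
$$2(k+1)^{n/N}e^{nr}/M\le2e^{-n(r'-r)/2}.$$
So the remaining triples have probability at least $1/(4n+4)$ for large $n$. By the second expression, they have probability at most
$$e^{n(G+5\eta)-\gamma(n-t)}p_{\rm list}(t).$$
This proves the lemma with $6\eta$ in place of $\eta$, and $\eta$ was arbitrary.\qed

\noindent{\bf Proof of Lemma \ref{barrier}.} Any possible path of length $m$ has probability at least $\lambda^m$ under each message, and at least two messages have loss one on it. This proves the first claim.

For the second, let $\alpha$ attain $\bar\gamma_\theta$, and let $v$ be the eigenvector for $B(\alpha)$. Define a law $Q$ on observations as follows. If the state is $s$ and the three messages send $x_1,x_2,x_3$, draw $z$ with probability proportional to $v(s_+)\prod_wP(z|s,x_w)^{\alpha_w}$. By Lemma \ref{perron} the normalizing constant is at least $e^{-B(\alpha)}v(s)$. Thus
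$$\prod_wP_w(z^t)^{\alpha_w}\ge\kappa^{-1}e^{-tB(\alpha)}Q(z^t).$$
Consider a path stopped at $t=\min\{T,m\}$, and let $L(w)$ be the loss on it when $W=w$. At most one $L(w)$ is smaller than one, and it then equals $e^{-\theta(m-t)}$. A sum of nonnegative terms dominates their weighted geometric mean, so
$$\sum_wP_w(z^t)L(w)\ge\kappa^{-1}Q(z^t)\,e^{-tB(\alpha)-\theta\|\alpha\|(m-t)}\ge\kappa^{-1}Q(z^t)\,e^{-m\bar\gamma_\theta}.$$
The $Q$-probabilities of the stopped paths add up to one, which proves the claim.\qed

\section{Proofs for Section 4}

\noindent{\bf Proof of Lemma \ref{psibounds}.} The first claim follows from $H(q)\le\log M$. For the second, let $\Sigma:=\sum_we^{\ell_w}$ and $\nu_w:=e^{\ell_w}/\Sigma$. Every feasible $q$ gives
$$\psi(\ell)\ge\log\Sigma-D(q\|\nu)-K.$$
If $\eps\ge a$, take $q=\nu$. Otherwise give mass $1-a$ to the most likely message, and mass $a\nu_w/\eps$ to each other message $w$. This is feasible because $a\le1-a$, and
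$$D(q\|\nu)=(1-a)\log\frac{1-a}{1-\eps}+a\log\frac a\eps\le-a\log\eps.$$\qed

\noindent{\bf Proof of Lemma \ref{drift}.} \emph{Increment of the potential.} Let $q$ be the maximizer in (\ref{psi}) at $\ell$. Its entries are positive, since the uniform law is feasible and entropy has infinite slope at zero. First-order optimality of $q$ gives, for every $\xi$,
\be\label{bregman}
\psi(\ell+\xi)-\psi(\ell)\le\max_{q'\in\mc P(\mc W)}\Big[\sum_wq'_w\xi_w-(1+\rho)D(q'\|q)-K\sum_w(q'_w-q_w)^2\Big].
\ee
Call $w$ \emph{heavy} if $q_w\ge\delta$, and \emph{light} otherwise. The set $\mc H$ of heavy messages has at most $1/\delta$ elements. Let $q_0$ be the total mass of the light messages, and put
$$U:=\sum_{w\notin\mc H}\frac{q_w}{q_0}\,e^{\sigma\xi_w},\qquad\xi_0:=(1+\rho)\log U,$$
with $\xi_0:=0$ if there are no light messages. For $\xi=\xi(z^N)$, all the $\xi_w$ and $\xi_0$ lie in $[N\log\lambda,0]$.

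Let $q'_0$ be the mass that $q'$ gives to the light messages. By the chain rule, $D(q'\|q)$ is at least $q'_0$ times the divergence between the two laws conditioned on the light messages. Gibbs' variational inequality then bounds the bracket in (\ref{bregman}) by
$$q'_0\xi_0+\sum_{w\in\mc H}q'_w\xi_w-K\sum_{w\in\mc H}(q'_w-q_w)^2.$$
This equals
$$q_0\xi_0+\sum_{w\in\mc H}q_w\xi_w+\sum_{w\in\mc H}\big[(q'_w-q_w)(\xi_w-\xi_0)-K(q'_w-q_w)^2\big].$$
Each term of the last sum is at most $(N\log\lambda)^2/(4K)=\delta/4$. Hence
$$e^{\psi(\ell+\xi(z^N))-\psi(\ell)}\le e^{1/4}F(z^N),\qquad F(z^N):=e^{q_0\xi_0}\prod_{w\in\mc H}P_w(z^N)^{q_w}.$$
Since $2e^{1/4}<3$, it suffices to find an encoder with $\sum_{z^N}F(z^N)\le2\kappa e^{-N\Gamma}$.

\emph{Case 1: $q_0\le1-a$.} Make each heavy message a class, and put all light messages in one further class. Every class has mass at most $1-a$. While there are four or more classes, merge the two lightest; their union has mass at most $1/2\le1-a$. We end with at most three classes, whose masses form a vector $\alpha$ with $\|\alpha\|\le1-a$.

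Let the messages of class $i$ send $f_i(S_t)$, where $f$ attains $B(\alpha)$. All light messages then have the same log-likelihood, which equals $\xi_0$. Therefore $\sum F$ is a row sum of $A_{\alpha,f}^N$, and is at most $\kappa e^{-NB(\alpha)}\le\kappa e^{-N\Gamma}$.

\emph{Case 2: $q_0>1-a$.} Here $q_0>1/2$, and we use random coding. For a policy $\pi'$ write $g_{\pi'}(z^N):=\prod_tg_{\rho,\pi'}(z_t|s_t)\ge\lambda^N$. Let every light message choose its input at every history independently according to $\pi'(\cdot|s_t)$.

For fixed $z^N$, the variable $U$ lies in $[0,1]$ and has mean $g_{\pi'}(z^N)^\sigma$. Its variance is at most $\sum_{w\notin\mc H}(q_w/q_0)^2\le2\delta$. So
$$\E[U^{1+\rho}]\le g_{\pi'}(z^N)+(1+\rho)\sqrt{2\delta}\le2g_{\pi'}(z^N),$$
and Jensen's inequality gives
\be\label{light}
\E[e^{q_0\xi_0}]\le2\,g_{\pi'}(z^N)^{q_0}.
\ee
Let $\pi$ attain $E_0(\rho)$.

If $\rho\le1$, take $\pi'=\pi$ and draw the inputs of the heavy messages in the same way, independently. Each heavy message has $q_w<1/2\le\sigma$, so $\E[P_w(z^N)^{q_w}]\le g_\pi(z^N)^{q_w}$. With (\ref{light}), this gives $\E[F(z^N)]\le2g_\pi(z^N)$.

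If $|\mc X|=2$, choose in each state an input $x_s$ with $\pi(x_s|s)\ge1/2>1-q_0$. Let all heavy messages send $x_s$, and define the policy $\pi'$ by
$$\pi(x|s)=(1-q_0)\mathbf 1\{x=x_s\}+q_0\pi'(x|s).$$
The inequality between geometric and arithmetic means gives
$$P(z|s,x_s)^{1-q_0}g_{\rho,\pi'}(z|s)^{q_0}\le g_{\rho,\pi}(z|s).$$
With (\ref{light}), we again obtain $\E[F(z^N)]\le2g_\pi(z^N)$.

In either case, $\sum_{z^N}g_\pi(z^N)$ is a row sum of $A_{\rho,\pi}^N$. Some realization of the encoder therefore has $\sum F\le2\kappa e^{-NE_0(\rho)}\le2\kappa e^{-N\Gamma}$.\qed

\end{document}
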